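# A Nearly Cubic Worst-Case Dynamic Range Law for Phase-Dithered 1-bit Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multiplicative phase dither lets a 1-bit FMCW radar operate without knowing the received power. We ask what this costs when the targets of one scene differ in amplitude by a large factor $D$. We consider static, on-grid Rayleigh targets in a window of $L\ge5$ range bins, observed through chirps of at least $2L-1$ samples with a non-adaptive dither. In the worst case over the target powers and positions, locating every target from noiseless data takes $D^{3-1/p}$ measurements, where $p=\lfloor (L-1)/2\rfloor$. A calibrated additive dither needs only $D$. We also determine the cost at every noise level up to the amplitude of the strongest target. It first rises to $D^{4-1/p}$ and then falls to $D^2$. These orders hold up to a logarithm and a polynomial in the chirp length. They are attained by a polynomial-time decoder that knows $D$ and the relative noise level, with a random dither or a suitable single tone. The main tool is a stability bound for recovering a Gaussian sequence with unequal variances from its Fourier phase.

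## I. Introduction

A 1-bit radar keeps only the signs of its in-phase and quadrature channels. Without dithering, a strong target can then erase a weak one from the data, however many chirps are recorded [1]. This paper measures how well a phase dither repairs this defect.

**Additive and Multiplicative Dithering.** A uniform additive dither gives recovery guarantees for general sensing matrices, but it must be matched to the signal amplitude [2]. Feuillen, Vandendorpe and Jacques [3] rotate the signal before quantization instead, using random phases or a single tone. They relate this scheme to Phase-Only (PO) acquisition and show that positive filters create ambiguous scenes. They argue that such scenes are exceptional among random ones, and they observe an error of order $1/m$ from $m$ measurements.

**Two Dynamic Ranges.** The scheme of [3] is insensitive to the *overall* amplitude. However, the path loss that makes this amplitude uncertain also spreads the amplitudes *within* a scene. How many phase-dithered bits are needed to locate targets that are $D$ times weaker than their neighbours? To our knowledge, this question has not been studied.

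**Phase-Only Acquisition.** Hayes, Lim and Oppenheim [4] gave conditions under which the Fourier phase determines a finite sequence, and recovered it by solving linear equations. Espy and Lim [5] found experimentally that this recovery is sensitive to phase errors. Stable PO recovery is known for Gaussian sensing matrices [6], [7], where the spread of the amplitudes does not affect stability. These results do not apply to Fourier measurements, and the error bound of [3] leaves its PO term unestimated.

**Limiters and Noise.** Spurious components produced by hard limiting are classical [8] and have been analysed for 1-bit FMCW radar [9]. Those analyses describe the output spectrum and give no limit for nonlinear decoders. In binary regression, noise is known to degrade the direction of the parameter while revealing its norm [10], [11].

**Contributions.** In the model of Sec. III, we find the worst-case number of measurements as a function of the dynamic range, the noise level and the accuracy, up to a logarithm and a polynomial in the chirp length.

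First, we prove a lower bound for large $D$ that holds for every non-adaptive phase dither and every decoder. For suitable power profiles, most random scenes are almost ambiguous.

Second, we give a matching decoder, which does not know the number, positions or powers of the targets. Its analysis makes the uniqueness argument of [4] quantitative for Gaussian sequences, with the optimal power of $D$.

Third, we show that strong targets at both ends of the window remove the penalty relative to additive dithering.

**Structure.** Secs. II–IV describe the notations, the scenes and the acquisition. Sec. V gives the lower bound, Sec. VI the decoder, and Sec. VII the comparison with additive dithering. Sec. VIII concludes. The proofs are in the appendices.

## II. Notations

Vectors and matrices are bold, $\odot$ is the Hadamard product, and a bar denotes conjugation. For $\boldsymbol v\in\mathbb C^N$, we set $\|\boldsymbol v\|_N=\|\boldsymbol v\|_2/\sqrt N$. For a function $f$ on the unit circle, $f_k$ is its $k$-th Fourier coefficient and $\|f\|$ is its $L^2$ norm for the uniform probability measure. We write $\psi(t)=\operatorname{erf}(t/\sqrt2)$ and $\mathcal Q(v)=\operatorname{sign}\Re v+\mathrm i\operatorname{sign}\Im v$. The constants $c,C>0$ are absolute, while $c_\eta,C_\eta>0$ depend only on a failure probability $\eta\in(0,1/2)$. Their values may change between occurrences.

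## III. FMCW Radar Signal Model

The scene $\boldsymbol x\in\mathbb C^L$ occupies the range bins $0,\dots,L-1$, with $L\ge5$. After demodulation, each chirp yields the same $N\ge2L-1$ samples
$$\boldsymbol y=\boldsymbol{\Phi x},\qquad \Phi_{jk}=e^{-2\pi\mathrm i jk/N},\quad 0\le j<N.$$
In particular, $\|\boldsymbol{\Phi x}\|_N=\|\boldsymbol x\|_2$.

The targets follow the Rayleigh model $x_k=\sigma_kg_k$, with $g_k\sim_{\rm i.i.d.}\mathcal{CN}(0,1)$. The *profile* $\boldsymbol\sigma$ is unknown and, for some $D\ge1$, belongs to
$$\mathcal P_D=\{\boldsymbol\sigma:\ \max_k\sigma_k=1,\ \ \sigma_k\in\{0\}\cup[1/D,1]\text{ for all }k\}.$$
We seek the support of $\boldsymbol x$ and its direction $\boldsymbol u=\boldsymbol x/\|\boldsymbol x\|_2$.

The condition on $N$ cannot be dropped. If $N<2L-1$, the equations $\Im(\boldsymbol{\Phi w}\odot\bar{\boldsymbol y})=\boldsymbol 0$ have a solution $\boldsymbol w\notin\mathbb R\boldsymbol x$. The scenes $\boldsymbol x+t\boldsymbol w$ then have the same phases for all small real $t$.

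## IV. Multiplicative Phase Dithering

Over $G$ chirps, the radar records the $m=NG$ measurements
$$\mathcal Q\big((y_j+\nu n_{jl})\,e^{\mathrm i\varphi_{jl}}\big),\qquad 0\le j<N,\quad 1\le l\le G.\tag{1}$$
The real and imaginary parts of the $n_{jl}$ are independent $\mathcal N(0,1)$ variables. The noise level $\nu\in[0,1]$ is relative to the strongest target, since a common scaling of scene and noise leaves (1) unchanged. For $\nu=0$, (1) is equivalent to the quantizer $\mathcal Q^\odot$ of [3].

The dither is known to the decoder. It is *non-adaptive*, meaning independent of the scene and the noise. The *random dither* has i.i.d. uniform phases. The *tone dither* has $\varphi_{jl}=\varphi_{j0}+2\pi l/G$, as produced by a tone that advances by $2\pi/G$ per chirp.

Set $\lambda_j=|y_j|/\nu$ and $\theta_j=\angle y_j$. Given the scene and the dither, the bits are independent. An in-phase bit has mean $f_{\lambda_j,\theta_j}(\varphi_{jl})$, where
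$$f_{\lambda,\theta}(\varphi)=\psi(\lambda\cos(\theta+\varphi)).$$
For a quadrature bit, $\varphi$ is shifted by $-\pi/2$. We write $\mu=(1+\lambda)^{-1/2}$ and read all formulas at $\lambda=\infty$ as limits.

The next two lemmas describe what the bits reveal about a single sample. They are counterparts, for a circular design, of the regression rates in [10], [11].

**Lemma 1.** *Let $f=f_{\lambda,\theta}$ and $\tilde f=f_{\tilde\lambda,\tilde\theta}$, with $\lambda>0$ and $\tilde\lambda\ge0$. Let $\alpha\in[0,\pi]$ be the angle between $\theta$ and $\tilde\theta$, and let $d=\|f-\tilde f\|$. Then*
$$d^2\le\|\arcsin f-\arcsin\tilde f\|^2\le C\big(|\mu-\tilde\mu|^2+\min(\alpha,\lambda\alpha^2)\big),\tag{2}$$
$$|\mu-\tilde\mu|\le Cd,\qquad \alpha\le C\big(d^2+d\sqrt{1+\lambda}/\lambda\big).\tag{3}$$

**Lemma 2.** *Use the random or the tone dither. For each $j$, fit $f_{\hat\lambda_j,\hat\theta_j}$ to the $G$ in-phase bits by least squares, over the grid $\mu\in\{0,1/G,\dots,1\}$, $\theta\in(2\pi/G)\mathbb Z$. With probability at least $1-\eta$,*
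$$\max_j\|f_{\hat\lambda_j,\hat\theta_j}-f_{\lambda_j,\theta_j}\|\le\Delta:=\sqrt{C_\eta\log(m)/G}.$$

*Proofs.* See App. A. □

## V. Limitations of Phase-Dithered Acquisition

Fix an accuracy $0<\gamma\le1/D$ and define
$$p=\Big\lfloor\frac{L-1}2\Big\rfloor,\qquad\Gamma=D^{2-1/p},\qquad \Lambda=\min\Big\{\frac\Gamma\gamma+\frac{\nu\Gamma^2}{\gamma^2},\ \frac1{\nu\gamma^2}\Big\}.\tag{4}$$
The first expression in $\Lambda$ is the cost of using the phases alone. The second is the cost of reading the amplitudes from the bit flips caused by noise.

**Theorem 1** (Lower bound)**.** *There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$ and $m\le c\Lambda$. Take any non-adaptive phase dither and any decoder $\hat{\boldsymbol u}$, which may know $D$, $\nu$ and $\gamma$.*

*(a) For some $\boldsymbol\sigma\in\mathcal P_D$, we have $\mathbb P[\|\hat{\boldsymbol u}-\boldsymbol u\|_2>\gamma]\ge1/3$.*

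*(b) If $\gamma=1/D$, then for some $\boldsymbol\sigma\in\mathcal P_D$, we have $\mathbb P[\operatorname{supp}\hat{\boldsymbol u}\ne\operatorname{supp}\boldsymbol x]\ge1/3$.*

*Both profiles have at most $\min(L,C\log D)$ targets.*

*Proof.* See App. B. □

The classical image of a hard limiter explains only part of this bound. On the circle $|z|=1$, the phases of $1+\epsilon z$ and $1-\bar\epsilon z^{-1}$ differ by $\mathcal O(|\epsilon|^2)$. This suggests that $D^2$ noiseless measurements are needed to tell on which side of a strong target a weak one lies.

Our construction places weak clutter around the strong target. It then inserts an extra target by a positive filter, which preserves all the phases, as noted in [3]. Such a filter normally betrays itself by spilling outside the occupied bins. We tailor it to the realized clutter so that the spill vanishes on the next $p-1$ bins on each side. What remains has size $\mathcal O(1/(D\Gamma))$, and the distribution of the clutter is almost unchanged.

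## VI. Reconstruction Guarantee

The decoder uses two thresholds, $\tau=c_\eta/(LD)$ and $\delta=c'_\eta\gamma/(L^{9/2}\Gamma)$. Their constants are fixed in App. C.

**Definition** (Shortest-window decoder)**.**

1. Compute $(\hat\lambda_j,\hat\theta_j)$ as in Lemma 2.
2. If $\Lambda=1/(\nu\gamma^2)$, let $\boldsymbol w$ be the normalization of $\boldsymbol\Phi^H(\hat{\boldsymbol\lambda}\odot e^{\mathrm i\hat{\boldsymbol\theta}})$ and go to Step 4.
3. For each interval $J$ of bins, find a unit vector $\boldsymbol w_J$ supported in $J$ that minimizes
$$R(\boldsymbol w)=\|\Im(e^{-\mathrm i\hat{\boldsymbol\theta}}\odot\boldsymbol{\Phi w})\|_N.$$
Choose its sign so that $\sum_j\Re(e^{-\mathrm i\hat\theta_j}(\boldsymbol{\Phi w}_J)_j)\ge0$. Accept $J$ if $R(\boldsymbol w_J)\le\delta$ and the entries at both ends of $J$ have modulus at least $\tau$. Set $\boldsymbol w=\boldsymbol w_J$ for a shortest accepted $J$.
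4. Obtain $\hat{\boldsymbol u}$ by zeroing the entries of $\boldsymbol w$ of modulus less than $\tau$.

If a step is undefined, the output is $\boldsymbol 0$. Step 1 takes $\mathcal O(NG^3)$ operations, and Step 3 takes $\mathcal O(L^2)$ real singular value decompositions.

**Theorem 2** (Upper bound)**.** *Let $\boldsymbol\sigma\in\mathcal P_D$ and use the random or the tone dither. If*
$$G\ge C_\eta L^{10}\Lambda\log m,$$
*then, with probability at least $1-\eta$,*
$$\operatorname{supp}\hat{\boldsymbol u}=\operatorname{supp}\boldsymbol x\qquad\text{and}\qquad\|\hat{\boldsymbol u}-\boldsymbol u\|_2\le\gamma.\tag{5}$$

*Proof.* See App. C. □

For $D\ge D_0$, the least $m$ that ensures (5) with probability $3/4$ for all profiles thus lies between $c\Lambda$ and $CNL^{10}\Lambda\log(N\Lambda)$.

**Stability of PO measurements.** The factor $\Gamma$ comes from the following result. Define the phase mismatch of a vector $\boldsymbol w$ by
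$$\mathcal E(\boldsymbol w)=\|\Im(\boldsymbol{\Phi w}\odot\overline{\boldsymbol{\Phi u}})\|_N.$$

**Theorem 3** (Stability)**.** *Let $\boldsymbol\sigma\in\mathcal P_D$, and let $I=[a,b]$ be the smallest interval containing its support. With probability at least $1-\eta$, every $\boldsymbol w$ supported in $I$ satisfies*
$$\operatorname{dist}(\boldsymbol w,\mathbb R\boldsymbol u)\le C_\eta L^3\min\Big\{\Gamma,\frac1{\sigma_a\sigma_b}\Big\}\,\mathcal E(\boldsymbol w).$$

*Proof.* See App. D. □

Proposition 2 of [3] separates a random scene from one independently drawn competitor. Theorem 3 controls all competitors in $I$ at once, including those that depend on the scene.

## VII. Comparison with Additive Dithering

Set $\Lambda^+=1/\gamma+\nu/\gamma^2$. Part (a) below is a routine benchmark in the spirit of [2]. Part (b) uses strong echoes as references, an idea familiar from holography.

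**Proposition 1.** *Let $\boldsymbol\sigma\in\mathcal P_D$. In each of the following cases, a polynomial-time decoder achieves (5) with probability at least $1-\eta$.*

*(a) The phase dither is replaced by known i.i.d. additive dithers, uniform on $[-A,A]$ in each channel, with $A\ge C_\eta L$ and $G\ge C_\eta AL^2\Lambda^+\log m$.*

*(b) The random or the tone phase dither is used, $\sigma_0=\sigma_{L-1}=1$, and $G\ge C_\eta L^{10}\Lambda^+\log m$.*

*Proof.* See App. E. □

Table I lists the costs of locating all targets when $p\ge\log_2D$, so that $D^2/2\le\Gamma\le D^2$. For general $p$, the noiseless cost is $D^{3-1/p}$, and the peak $D^{4-1/p}$ occurs at $\nu=1/\Gamma$.

**Table I.** Orders of $\Lambda$ and $\Lambda^+$ for $\gamma=1/D$.

| Noise level | Phase dither | Additive dither (upper bound) |
|---|---|---|
| $0\le\nu\le D^{-3}$ | $D^3$ | $D$ |
| $D^{-3}\le\nu\le D^{-2}$ | $\nu D^6$ | $D$ |
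| $D^{-2}\le\nu\le D^{-1}$ | $D^2/\nu$ | $D$ |
| $D^{-1}\le\nu\le1$ | $D^2/\nu$ | $\nu D^2$ |

The gap is therefore not specific to the noiseless model. When the weakest target is at the noise floor, $\nu=1/D$, the costs are again $D^3$ and $D$.

## VIII. Conclusions & Discussion

Phase dithering needs no amplitude calibration, but its worst-case cost is nearly cubic in the dynamic range of a noiseless scene. Weak noise raises this cost and stronger noise lowers it. In the noiseless case, the error decays as $1/m$ up to a logarithm, as observed in [3], with a worst-case constant that grows as $D^{2-1/p}$.

The hard profiles are clusters around a dominant target, so the lower bound does not contradict the experiments of [3] on uniformly drawn supports. The theorems give scaling laws only. The factor $L^{10}$ is not optimized, and the proof yields a value of $D_0$ far above practical dynamic ranges. Adaptive dithers and moving or off-grid targets are not covered.

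## Appendix A: Proofs of Lemmas 1 and 2

**Proof of (2).** The first inequality holds because $\sin$ is 1-Lipschitz. Let $F=\arcsin f$. The Gaussian tail bound $1-\psi(t)^2\ge ce^{-t^2/2}/(1+|t|)$ gives $(\arcsin\psi)'(t)\le Ce^{-t^2/8}$. Integrating over the circle,
$$\|\partial_\theta F\|^2\le C\lambda,\qquad\|\partial_\lambda F\|^2\le C(1+\lambda)^{-3}.$$
Changing $\theta$ by $\alpha$ thus moves $F$ by at most $C\alpha\sqrt\lambda$. It also moves $F$ by at most $C\sqrt\alpha$, because $|F|\le\pi/2$ and $F$ has total variation at most $2\pi$. Changing $\lambda$ to $\tilde\lambda$ then moves $F$ by at most $C|\mu-\tilde\mu|$.

**Proof of (3).** The quantity $M(\lambda)=\|1-|f|\|$ does not depend on $\theta$, and $|M(\lambda)-M(\tilde\lambda)|\le d$. We have
$$M^2=\frac2\pi\int_0^{\pi/2}(1-\psi(\lambda\sin t))^2\,\mathrm dt\le\frac C{1+\lambda}.$$
Differentiating and keeping only $t\le1/(1+\lambda)$ gives $-(M^2)'\ge c(1+\lambda)^{-2}$. Hence $-M'\ge c(1+\lambda)^{-3/2}$, which integrates to the first bound.

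For the second bound, by symmetry take $f(t)=\psi(\lambda\sin t)$ and $\tilde f(t)=\psi(\tilde\lambda\sin(t-\alpha))$. Set $s=\max(\alpha,1/(1+\lambda))$.

Suppose $\alpha\le\pi/2$. Since $f$ is odd about $0$ and $\tilde f$ is odd about $\alpha$, Cauchy–Schwarz gives
$$Cd\sqrt s\ge\int_{\alpha-s}^{\alpha+s}(f-\tilde f)=\int_{s-\alpha}^{s+\alpha}f\ge\int_{s-\alpha/2}^sf\ge\frac{c\alpha\lambda}{1+\lambda}.$$
If $\alpha>\pi/2$, then $\tilde f\le0\le f$ on $[0,\pi/2]$, so $d\ge c\lambda/(1+\lambda)$. The inequality between the outer terms therefore still holds.

For $\lambda\le1$, this gives $\alpha\le Cd/\lambda$. For $\lambda\ge1$, it gives $\alpha\le Cd^2$ or $\alpha\le Cd/\sqrt{1+\lambda}$, according to the value of $s$. □

**Proof of Lemma 2.** Condition on $\boldsymbol x$ and fix $j$. Let $B_l$ be the bits and $f$ their mean curve. For a grid candidate $\tilde f$, set
$$Z_l=(B_l-\tilde f(\varphi_{jl}))^2-(B_l-f(\varphi_{jl}))^2.$$
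These variables are independent, with $|Z_l|\le4$, $\mathbb EZ_l=\mathbb E(f-\tilde f)^2(\varphi_{jl})$ and $\mathbb EZ_l^2\le16\,\mathbb EZ_l$.

Their average $Z$ satisfies $|\mathbb EZ-\|f-\tilde f\|^2|\le32/G$. Indeed, the difference is zero for the random dither. For the tone, it is the error of a Riemann sum for a function of total variation at most $32$.

By Bernstein's inequality and a union bound, with probability at least $1-\eta$,
$$|Z-\mathbb EZ|\le\tfrac12\mathbb EZ+C_\eta\log(m)/G$$
for all $j$ and all candidates. By (2), some candidate has $\|f-\tilde f\|^2\le C/G$. The least squares fit minimizes $Z$, so comparing it with this candidate proves the claim. □

## Appendix B: Proof of Theorem 1

We apply Le Cam's two-point method to pairs of random scenes. The following lemma controls the distribution of the second scene.

**Lemma 3.** *Let $\boldsymbol g$ be standard Gaussian in $\mathbb C^n$ and let $\Omega\subset\mathbb C^n$ be closed. Let $U:\Omega\to\mathbb C^n$ be $\epsilon$-Lipschitz with $\|U\|_2\le\epsilon\le1/2$. For every measurable $H:\mathbb C^n\to[0,1]$,*
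$$\mathbb E[1_\Omega(\boldsymbol g)H(\boldsymbol g+U(\boldsymbol g))]\le\mathbb EH(\boldsymbol g)+5n\epsilon.$$

*Proof.* By Kirszbraun's theorem, $U$ extends to $\mathbb C^n$ with the same Lipschitz constant. Projecting onto the ball of radius $\epsilon$ also preserves the norm bound. Then $S=\mathrm{id}+U$ is a bi-Lipschitz bijection, with real Jacobian $\mathcal J\ge(1-\epsilon)^{2n}$ almost everywhere. Changing variables,
$$\mathbb EH(\boldsymbol g)=\mathbb E\big[H(S\boldsymbol g)\,\mathcal J(\boldsymbol g)\,e^{\|\boldsymbol g\|_2^2-\|S\boldsymbol g\|_2^2}\big].$$
The factor multiplying $H(S\boldsymbol g)$ is at least $1-2n\epsilon-2\epsilon\|\boldsymbol g\|_2-\epsilon^2$, and $\mathbb E\|\boldsymbol g\|_2\le\sqrt n$. □

**Step 1: the profile.** Fix $K=100$ and $\kappa=K^{-8}$, and take $D_0$ large. If $p>\log_4(\kappa^2D)$, replace $p$ by $\lfloor\log_4(\kappa^2D)\rfloor$. This changes $\Gamma$ by a factor of at most $16$. We may thus assume $p\ge2$ and
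$$\rho:=(\kappa^2D)^{-1/p}\le1/4.$$

We use $2p+1$ consecutive bins, relabelled $-p,\dots,p$. The relabelling only adds known phases to the dither. Set
$$\sigma_0=1,\qquad\sigma_{1-p}=\kappa\rho^{p-1},\qquad\sigma_k=\kappa^22^{|k|-p}\rho^{|k|}\quad(k\ne0,1-p).$$
The last expression equals $D^{-1}(2\rho)^{|k|-p}\ge1/D$, so $\boldsymbol\sigma\in\mathcal P_D$. Let $\Omega$ be the event
$$K^{-1}\le|g_0|,|g_{1-p}|\le K,\qquad\sum_{k\ne0,1-p}2^{|k|-p}|g_k|\le K.$$
It has probability at least $0.95$, also when $g_1$ is set to zero. We work on $\Omega$.

The norm $\|f\|_\rho=\sum_k|f_k|\rho^{-|k|}$ is submultiplicative, invariant under conjugation, and dominates $\|f\|_\infty$. On the unit circle, write
$$X(z)=\sum_kx_kz^k=x_0(1+h),\qquad T=\frac{\Im h}{1+\Re h}.$$
Then $X=x_0(1+\Re h)(1+\mathrm iT)$.

The term $h_{1-p}z^{1-p}$ has norm between $K^{-2}\kappa$ and $K^2\kappa$. The rest of $h$ has norm at most $K^2\kappa^2$. Since $\|T-\Im h\|_\rho\le2\|h\|_\rho^2\le8K^4\kappa^2$, we can write
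$$T=\beta z^{p-1}+\bar\beta z^{1-p}+T^\flat,\qquad\bar\beta=h_{1-p}/(2\mathrm i),$$
with
$$\|T\|_\rho\le4K^2\kappa,\qquad|\beta|\ge\frac{\kappa\rho^{p-1}}{2K^2},\qquad\|T^\flat\|_\rho\le9K^4\kappa^2.\tag{6}$$

**Step 2: the filter.** Let $t\in\mathbb C$ with $|t|\le17K\gamma$. We seek a real function $q=\sum_{k=1}^p(q_kz^k+\bar q_kz^{-k})$ such that
$$q_1+\mathrm i(qT)_1=t/x_0,\qquad q_k+\beta^{-1}(qT^\flat)_{k+p-1}=0\quad(2\le k\le p).\tag{7}$$
The left-hand sides define a real-linear operator $\mathrm{id}+\mathcal M$ on such functions. By (6), the operator norm of $\mathcal M$ for $\|\cdot\|_\rho$ satisfies
$$\|\mathcal M\|\le2\|T\|_\rho+2\rho^{p-1}\|T^\flat\|_\rho/|\beta|\le8K^2\kappa+36K^6\kappa\le\tfrac12.$$
So (7) has a unique solution. Since $q_0=0$, it satisfies
$$\|q\|_\infty\le\rho\|q\|_\rho\le4|t|/|x_0|.\tag{8}$$
For $k\ge2$ we have $q_{k+2p-2}=0$, so $(qT)_{k+p-1}=\beta q_k+(qT^\flat)_{k+p-1}$. As $qT$ is real, (7) gives
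$$(qT)_k=0\qquad\text{for }p<|k|<2p.\tag{9}$$

Let $\Pi$ keep the frequencies $-p,\dots,p$. Define the second scene $\tilde{\boldsymbol x}$ as the coefficient vector of
$$\tilde X=X+x_0\Pi[q(1+\mathrm iT)].$$
Then $\tilde x_1=x_1+t$, and
$$\frac{\tilde X}X=1+\frac q{1+\Re h}-\mathrm i\,\frac{qT-\Pi(qT)}{1+h}.$$
The second term is real and bounded by $C\gamma$. By (8) and (9), the third is bounded by
$$C\rho^{2p}\|qT\|_\rho\le C\gamma\rho^{2p-1}\le C\gamma/\Gamma.$$
Hence, at every sample, $c\le|y_j|\le C$, and the angle $\alpha_j$ between $y_j$ and $\tilde y_j$ satisfies
$$\alpha_j\le C\gamma/\Gamma,\qquad\text{while}\qquad\big||\tilde y_j/y_j|-1\big|\le C\gamma.\tag{10}$$

**Step 3: the second scene is typical.** Fix $t$. The linear map $\boldsymbol g\mapsto X$ has norm at most $2$ from $\ell_2$ to $\|\cdot\|_\rho$, and $\|X\|_\rho\le C$ on $\Omega$.

The quantities $h$, $T$, $T^\flat$, $\rho^{p-1}/\beta$, $\mathcal M$ and $(\mathrm{id}+\mathcal M)^{-1}$ are built from $X$ by a fixed number of bounded linear maps, products and inverses. All factors and inverses are bounded by $C$ on $\Omega$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that these quantities are $C$-Lipschitz on $\Omega$.

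Consequently, $\boldsymbol g\mapsto\tilde X-X$ has size and Lipschitz constant at most $C|t|/\rho$ in $\|\cdot\|_\rho$. Moreover, $\sigma_k\ge\kappa^22^{-p}\rho^{|k|}$ and $|t|\le C\rho^p$. Therefore $U_k=(\tilde x_k-x_k)/\sigma_k$ meets the hypotheses of Lemma 3, with
$$\epsilon\le C2^p\rho^{p-1}\le C\rho^{p/4}\le CD^{-1/4}.$$
Since $p\le\log_4D$, the error term of that lemma is at most $0.05$ for $D\ge D_0$. The same holds if we set $g_1=0$ and discard the coordinate $k=1$.

**Step 4: the bits are indistinguishable.** Multiply both scenes by $e^{\mathrm i\omega}$, with $\omega$ uniform and independent of everything else.

For two signs with means $f$ and $\tilde f$, the squared Hellinger distance $\sum(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}})^2$ is at most $(\arcsin f-\arcsin\tilde f)^2/4$. This quantity is subadditive over independent bits and dominates the squared total variation distance.

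Apply this with $\omega$ and the dither fixed, and then average over $\omega$. By (10), $|\mu_j-\tilde\mu_j|\le C\gamma\sqrt\nu$. By (2), the mean squared total variation distance between the two records is therefore at most
$$Cm\Big(\nu\gamma^2+\min\Big\{\frac\gamma\Gamma,\frac{\gamma^2}{\nu\Gamma^2}\Big\}\Big)\le\frac{Cm}\Lambda.$$
For $m\le c\Lambda$, the mean distance is at most $0.1$.

Let $H(\boldsymbol x)$ be the failure probability of the decoder on $e^{\mathrm i\omega}\boldsymbol x$, averaged over $\omega$. The Rayleigh law is rotation invariant, so $\mathbb EH$ is the overall failure probability for any profile. Whenever no output can be correct for both rotated scenes,
$$H(\boldsymbol x)+H(\tilde{\boldsymbol x})\ge0.9.\tag{11}$$

**Step 5: conclusion.** For (a), take $t=17K\gamma$. By (6) and (8),
$$|\tilde x_0-x_0|\le t,\qquad|x_1|\le|x_0|/2,\qquad\|\boldsymbol x\|_2,\|\tilde{\boldsymbol x}\|_2\le2|x_0|.$$
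Thus $|\tilde x_1x_0-\tilde x_0x_1|\ge t|x_0|/2$, and
$$\|\tilde{\boldsymbol u}-\boldsymbol u\|_2\ge|\tilde u_1u_0-\tilde u_0u_1|\ge t/(8K)>2\gamma.$$
So (11) holds on $\Omega$. Taking expectations and using Step 3 gives $2\mathbb EH\ge0.9\cdot0.95-0.05>2/3$.

For (b), let $\boldsymbol\sigma'$ and $\boldsymbol\sigma''$ be $\boldsymbol\sigma$ with $\sigma_1$ replaced by $0$ and $1/D$, respectively. Draw $\boldsymbol x$ from $\boldsymbol\sigma'$ and, independently, $t\sim\mathcal{CN}(0,D^{-2})$. The event $\Omega\cap\{0<|t|\le K/D\}$ has probability at least $0.9$. On it, $x_1=0$ and $\tilde x_1=t\ne0$, so (11) holds.

Apply Step 3 to the coordinates $k\ne1$ for each $t$, and integrate over $t$. This gives
$$\mathbb E_{\boldsymbol\sigma'}H+\mathbb E_{\boldsymbol\sigma''}H\ge0.9\cdot0.9-0.05>2/3.$$
One of the two profiles has failure probability at least $1/3$. □

## Appendix C: Proof of Theorem 2

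Choose the constant in $\tau$ small enough. With probability at least $1-\eta$, the conclusions of Lemma 2 and Theorem 3 hold (applied with $\eta/3$), together with
$$c_\eta\le\|\boldsymbol x\|_2\le C_\eta\sqrt L,\qquad\min_{k\in\operatorname{supp}\boldsymbol x}|u_k|\ge2\tau.\tag{12}$$
Indeed, (12) follows from $\mathbb E\|\boldsymbol x\|_2^2\le L$ and $\mathbb P[|g_k|\le s]\le s^2$. We also always have $\|\boldsymbol{\Phi u}\|_\infty\le\sqrt L$.

Set $\varepsilon=\gamma D\tau/2$. This is of order $\gamma/L$ and at most $\min(\gamma,\tau/2)$. It suffices to prove $\|\boldsymbol w-\boldsymbol u\|_2\le\varepsilon$, since Step 4 then finds the support and does not increase the error. The hypothesis on $G$ lets us make $\Delta^2L^{10}\Lambda$ smaller than any given $c_\eta$.

**Case $\Lambda=1/(\nu\gamma^2)$.** Here $\mu_j^{-2}\le C_\eta L/\nu$, so $\epsilon_1:=\Delta/\min_j\mu_j$ is an arbitrarily small multiple of $\gamma/L$. By (3), $|\hat\mu_j/\mu_j-1|\le C\epsilon_1$. Writing $\alpha_j$ for the phase error, (3) then gives
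$$|\hat\lambda_j-\lambda_j|+\lambda_j\alpha_j\le C\epsilon_1(1+\lambda_j).$$
Therefore
$$\big\|\tfrac\nu N\boldsymbol\Phi^H(\hat{\boldsymbol\lambda}\odot e^{\mathrm i\hat{\boldsymbol\theta}})-\boldsymbol x\big\|_2\le C\epsilon_1(\nu+\|\boldsymbol x\|_2)\le C_\eta\epsilon_1\|\boldsymbol x\|_2.$$
Normalizing gives the claim.

**Case $\Lambda=\Gamma/\gamma+\nu\Gamma^2/\gamma^2$.** By (3),
$$|y_j|\alpha_j\le C\big(|y_j|\Delta^2+\Delta\sqrt{\nu(\nu+|y_j|)}\big).$$
Dividing by $\|\boldsymbol x\|_2$,
$$\big\||\boldsymbol{\Phi u}|\odot e^{\mathrm i\hat{\boldsymbol\theta}}-\boldsymbol{\Phi u}\big\|_\infty\le C_\eta\sqrt L(\Delta^2+\Delta\sqrt\nu)\le\delta.$$
Hence $R(\boldsymbol u)\le\delta$, and every unit vector $\boldsymbol w$ satisfies
$$R(\boldsymbol w)\le\delta\ \Longrightarrow\ \mathcal E(\boldsymbol w)\le2\sqrt L\,\delta.\tag{13}$$

Suppose first that $J\subset I$ and $R(\boldsymbol w_J)\le\delta$. For $c'_\eta$ small, Theorem 3 and (13) place $\boldsymbol w_J$ within $\varepsilon$ of $\boldsymbol u$ or $-\boldsymbol u$. The sign rule excludes $-\boldsymbol u$, because
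$$\frac1N\sum_j\Re(e^{-\mathrm i\hat\theta_j}(\boldsymbol{\Phi u})_j)\ge\frac1N\|\boldsymbol{\Phi u}\|_1-\delta\ge L^{-1/2}-\delta>\varepsilon.$$
This applies to $J=I$, since $R(\boldsymbol w_I)\le R(\boldsymbol u)$. By (12), $I$ is accepted.

Now let $J=[a',b']$ be any accepted interval. Let $W$ and $V$ be the polynomials with coefficients $\boldsymbol w_J$ and $\boldsymbol u$. On the circle, the highest frequencies of $W\bar V$ and $\bar WV$ are $b'-a$ and $b-a'$. Both top coefficients have modulus at least $2\tau^2$.

If $a'+b'\ne a+b$, the higher of the two cannot cancel, so $\|\Im(W\bar V)\|\ge\tau^2$. Since $N\ge2L-1$, this norm equals $\mathcal E(\boldsymbol w_J)$. As $\gamma/\Gamma\le D^{-2}$, this contradicts (13) for $c'_\eta$ small.

Every accepted interval thus has the same centre as $I$. A shortest one is contained in $I$, and the claim follows. □

## Appendix D: Proof of Theorem 3

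We interpolate at the roots of the scene polynomial and bound the interpolation weights by the Kac–Rice formula. Averaging condition numbers over the roots of a Gaussian polynomial is an idea from Shub and Smale [12].

Shift $I$ to $[0,n]$. We have
$$\operatorname{dist}(\boldsymbol w,\mathbb R\boldsymbol u)\le\operatorname{dist}(\boldsymbol w,\mathbb C\boldsymbol u)+|\Im\langle\boldsymbol w,\boldsymbol u\rangle|.$$
The last term is at most $\mathcal E(\boldsymbol w)$. It remains to bound the first, and we may assume $n\ge1$.

**Step 1: interpolation.** Let $P$ and $W$ be the polynomials with coefficients $\boldsymbol x$ and $\boldsymbol w$. Set $P^\#(z)=z^n\overline{P(1/\bar z)}$, and define $W^\#$ likewise. The polynomial $E=WP^\#-W^\#P$ has degree at most $2n$. Since $N\ge2n+1$,
$$\|E\|=2\|\boldsymbol x\|_2\,\mathcal E(\boldsymbol w).$$

Almost surely, $P$ has $n$ simple roots. We work on the event, controlled in Step 2, that none lies on the unit circle or is a root of $P^\#$. At each root $\zeta$, we have $W(\zeta)=E(\zeta)/P^\#(\zeta)$. The polynomial
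$$S(z)=\sum_{|\zeta|<1}\frac{E(\zeta)}{P^\#(\zeta)P'(\zeta)}\frac{P(z)}{z-\zeta}+\sum_{|\zeta|>1}\frac{E(\zeta)}{P^\#(\zeta)P'(\zeta)}\frac{zP(z)}{\zeta(z-\zeta)}$$
has degree at most $n$ and agrees with $W$ at all the roots. Thus $W-S\in\mathbb CP$.

For $r=|\zeta|<1$, Cauchy–Schwarz and polynomial division give
$$|E(\zeta)|\le\sqrt{2n+1}\,\|E\|,\qquad\Big\|\frac P{z-\zeta}\Big\|\le\frac{1-r^n}{1-r}\|\boldsymbol x\|_2.$$
For $|\zeta|>1$, the point $\zeta'=1/\bar\zeta$ is a root of $P^\#$, and
$$|E(\zeta)|=|\zeta|^{2n}|E(\zeta')|,\quad|P^\#(\zeta)|=|\zeta|^n|P(\zeta')|,\quad|P'(\zeta)|=|\zeta|^{n-2}|(P^\#)'(\zeta')|.$$
Also $|z-\zeta|=|\zeta||z-\zeta'|$ on the circle. Each term of the second sum therefore has the same norm as a term of the first kind, with $P$ and $P^\#$ exchanged. It follows that
$$\operatorname{dist}(\boldsymbol w,\mathbb C\boldsymbol u)\le2\sqrt{2n+1}\,\|\boldsymbol x\|_2^2\,\big(\Sigma(P)+\Sigma(P^\#)\big)\,\mathcal E(\boldsymbol w),\tag{14}$$
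where
$$\Sigma(P)=\sum_{P(\zeta)=0,\ |\zeta|<1}\frac{1-|\zeta|^n}{1-|\zeta|}\,\frac1{|P'(\zeta)||P^\#(\zeta)|}.$$
The polynomial $P^\#$ is Gaussian with the reversed profile, so it is enough to bound $\Sigma(P)$.

**Step 2: averaging over the roots.** For any nonnegative measurable weight $\Theta$, the Kac–Rice formula [13] reads
$$\mathbb E\sum_{P(\zeta)=0}\Theta(\zeta,P)=\int_{\mathbb C}\mathbb E\big[\Theta(z,P)|P'(z)|^2\,\big|\,P(z)=0\big]\frac{\mathrm dA(z)}{\pi\,\mathbb E|P(z)|^2}.\tag{15}$$
Here it follows by fixing $x_1,\dots,x_n$ and substituting $x_0=-\sum_{k\ge1}x_kz^k$ in the integral over $x_0$.

Let $z=re^{\mathrm is}$ with $0<r<1$. Then $|P(z)|$, $|P'(z)|$ and $|P^\#(z)|$ are the moduli of linear forms in the i.i.d. variables $g_ke^{\mathrm iks}$. Their coefficient vectors are
$$\boldsymbol v=(\sigma_kr^k)_k,\qquad\boldsymbol v'=(k\sigma_kr^{k-1})_k,\qquad\boldsymbol v^\#=(\sigma_kr^{n-k})_k.$$
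Given $P(z)=0$, the second form has standard deviation at most $n\|\boldsymbol v\|_2/r$. The third has standard deviation $B(r)/\|\boldsymbol v\|_2$, where, by Lagrange's identity,
$$B(r)^2=\|\boldsymbol v\|_2^2\|\boldsymbol v^\#\|_2^2-\langle\boldsymbol v,\boldsymbol v^\#\rangle^2=\sum_{k<l}\Big(\sigma_k\sigma_l\,r^{n-(l-k)}(1-r^{2(l-k)})\Big)^2.\tag{16}$$

By (15), the density of the roots is at most $n^2/(\pi r^2)$. With $r_0=1-\eta/(64n^2)$, the annulus $r_0<|z|\le1$ thus contains a root with probability at most $\eta/16$.

Centred, jointly circular Gaussian variables $Y,Z$ with standard deviations $s_Y$ and $s_Z>0$ satisfy $\mathbb E|Y/Z|\le3s_Y/s_Z$. To see this, split $Y$ into a multiple of $Z$ and an independent part, and use $\mathbb E|Z|^{-1}=\sqrt\pi/s_Z$.

Let $\Sigma_0$ be the part of $\Sigma(P)$ with $|\zeta|\le r_0$. Then (15) gives
$$\mathbb E\Sigma_0\le6n\int_0^{r_0}\frac{1-r^n}{(1-r)B(r)}\,\mathrm dr.\tag{17}$$
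Step 3 shows that this is finite. In particular, $P$ and $P^\#$ almost surely share no root in $|z|\le r_0$.

**Step 3: the role of the profile.** The pair $(0,n)$ in (16) gives $B(r)\ge\sigma_0\sigma_n(1-r^n)$. The integral in (17) is therefore at most $(\sigma_0\sigma_n)^{-1}\log\frac1{1-r_0}$.

Next, choose $k_0$ with $\sigma_{k_0}=1$, and pair it with the farther end of $[0,n]$. This pair has $l-k\ge n/2$, so $n-(l-k)\le p$. Combining the two pairs,
$$B(r)\ge(1-r^n)D^{-1}\max(D^{-1},r^p).$$
Since $p\ge2$, the range $[0,1/2]$ contributes to the integral at most
$$2D\int_0^\infty\frac{\mathrm dr}{\max(D^{-1},r^p)}=\frac{2p}{p-1}\Gamma\le4\Gamma.$$
On $[1/2,r_0]$, we have $\max(D^{-1},r^p)\ge D^{-1+1/p}r$. This range contributes at most $2\Gamma\log\frac1{1-r_0}$.

Apply the annulus bound and Markov's inequality to both $P$ and $P^\#$. With probability at least $1-\eta$, we get $\|\boldsymbol x\|_2^2\le C_\eta L$ and
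$$\Sigma(P)+\Sigma(P^\#)\le C_\eta n\log(2n)\min\{\Gamma,1/(\sigma_0\sigma_n)\}.$$
This event does not depend on $\boldsymbol w$. Inserting the bounds in (14), and using $L^{5/2}\log(2L)\le CL^3$, proves the theorem. □

## Appendix E: Proof of Proposition 1

**(a)** Work on the event (12), where $\|\boldsymbol y\|_\infty\le A/2$ and $\nu\le A/2$. A channel with value $v$ and dither $t$ has mean $f_v(t)=\psi((v+t)/\nu)$.

Let $v,\tilde v\in[-A/2,A/2]$ and $s=|v-\tilde v|$. Let $d$ be the $L^2$ distance between $f_v$ and $f_{\tilde v}$ for the uniform law on $[-A,A]$. Then
$$\frac cA\min(s,s^2/\nu)\le d^2\le\frac{2s}A.$$
The upper bound follows from $\int_{\mathbb R}|f_v-f_{\tilde v}|=2s$. For the lower bound, integrate over $|v+t|\le\nu$ if $s\le\nu$, and between $-v$ and $-\tilde v$ otherwise.

Fit each channel by least squares on a grid of step $A/G$ in $[-A/2,A/2]$. The proof of Lemma 2 gives $d\le\Delta$. Each $y_j$ is thus estimated within $C(A\Delta^2+\Delta\sqrt{A\nu})$, which is an arbitrarily small multiple of $\gamma/L$. Back-projection, normalization and thresholding at $\tau$ give (5).

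**(b)** Here $I=[0,L-1]$ is known, and Theorem 3 holds with $1$ in place of $\Gamma$. Compute only $\boldsymbol w_I$ and threshold it at $\tau$. The second case of App. C applies with $\Gamma=1$, since the comparison of centres is no longer needed. □
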